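# How Often Must a Job Be Reassigned? Tight Bounds for Restricted Adaptivity in Stochastic Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the expected makespan of independent stochastic jobs on $m$ identical machines when reassigning a job incurs a delay $\delta=\kappa\cdot\mathrm{OPT}$, or is possible only at multiples of $\delta$. Sagnol and Schmidt genannt Waldschmidt showed that for constant $\kappa$ this restriction costs a factor $\Theta(\log\log m)$ against an optimal adaptive policy. Their policy may move a job $\Theta(\log\log m)$ times, and their lower bound uses highly variable jobs. We determine the worst-case ratio, up to absolute constants, for every $\kappa>0$, every limit $k$ on the number of reassignments per job, and every bound $\Delta\ge1$ on the squared coefficients of variation. For constant $\kappa$, constant $k\ge1$ and $\Delta\ge4$ it is
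$$\Theta\left(\min\left\{\left(\tfrac{\log m}{\log\log m}\right)^{1/(k+1)},\ \left(\tfrac{\log \Delta}{\log\log \Delta}\right)^{1/k}\right\}\right),$$
and without the limit $k$ it is $\Theta(\log\log\min\{m,\Delta\})$. Thus, for constant $\kappa$ and $\Delta$, one reassignment per job gives a constant ratio, while fixed assignments still lose $\Theta(\log m/\log\log m)$. For arbitrary distributions, $k\ge1$ and $\kappa\le1/\log\log m$, a constant ratio is possible exactly when $2^k\log(1/\kappa)=\Omega(\log m)$.

## 1 Introduction

When the durations of tasks are uncertain, a schedule benefits from being revised during its execution. Revisions have a cost, however. In an operating theatre, moving a patient to another room takes time, and nobody wants to move the same patient over and over. This paper asks how many moves per task a good schedule needs, and how the answer depends on the variability of the durations.

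We consider the problem $P\,||\,\mathbb E[C_{\max}]$. A finite set $\mathcal J$ of jobs must be processed without preemption on $m\ge2$ identical machines. The processing times $P_j\ge0$ are independent and have finite means $\mu_j$. A *non-anticipatory policy* knows their distributions and bases each decision on what it has observed so far [12]. We write $\mathrm{OPT}$ for the optimal expected makespan of such a policy and assume $\mathrm{OPT}>0$. An instance has *variability at most* $\Delta$ if $\operatorname{Var}(P_j)\le\Delta\mu_j^2$ for all $j$. The value $\Delta=\infty$ imposes no condition. Logarithms have base 2.

Sagnol and Schmidt genannt Waldschmidt [14] introduced the following two classes of policies. We add the limit $k$.

**Definition 1.1 (delay and shift policies with limit $k$).** Both kinds of policy are non-anticipatory and begin by assigning every job to a machine. An idle machine may start any job currently assigned to it, or wait.

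- A *$\delta$-delay policy* may reassign unstarted jobs at any time. A job reassigned at time $t$ cannot start before $t+\delta$.
- A *$\delta$-shift policy* may reassign unstarted jobs only at the times $\delta,2\delta,\dots$, and incurs no delay.

A policy has *limit* $k\in\{0,1,\dots,\infty\}$ if it never reassigns a job more than $k$ times.

The limit applies to each job separately. A policy with limit $1$ may still intervene arbitrarily often, as long as it moves different jobs. If reassignments and starts happen at the same instant, the reassignments come first.

Let $\rho^{\rm delay}(m,\Delta,k,\kappa)$ be the supremum, over instances with $m$ machines and variability at most $\Delta$, of the best expected makespan of a $(\kappa\cdot\mathrm{OPT})$-delay policy with limit $k$, divided by $\mathrm{OPT}$. Define $\rho^{\rm shift}$ in the same way.

**Related Work.** Graham's list scheduling [5] has makespan at most $\frac1m\sum_jP_j+\max_jP_j$ and is therefore a 2-approximation. For fixed assignments, which correspond to $k=0$, Kleinberg, Rabani and Tardos [8] approximate the best assignment within a constant. Against $\mathrm{OPT}$, fixed assignments lose $\Theta(\log m/\log\log m)$; see Gupta, Kumar, Nagarajan and Shen [6] and Eberle et al. [4]. The example in [6] has variability $m-1$.

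The closest work is [14]. It gives an $O(\log\log m)$-approximation for constant $\kappa$, using $\Theta(\log\log m)$ rounds in which all unstarted jobs are reassigned. It also gives a lower bound $\Omega(\kappa\log\log m)$ for delays up to the order of $\mathrm{OPT}$, using Bernoulli jobs of variability $\Omega(\sqrt m)$. It asks whether a constant ratio is possible for $\kappa=O(1/\log\log m)$. Alemán Espinosa et al. [2] study a different restriction, in which a few machines are reserved for each job and the final assignment is made after all sizes are known.

The parameter $\Delta$ is standard for min-sum objectives [13, 15]. Handing out stochastic tasks in chunks, with an overhead per chunk, was analyzed by Kruskal and Weiss [9] and by Bast [3].

Bounds of the form $(\log m/\log\log m)^{1/r}$ occur in the work of Adler et al. [1] on $r$-round parallel balls-into-bins protocols. Those lower bounds concern restricted distributed protocols, and adaptive protocols can beat them [10]. Our lower bound holds for a central scheduler that observes all machines and chooses when to move each job.

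**Our Contribution.** We determine both ratios for all values of the four parameters. Put $g=\lceil1/\kappa\rceil$. For integers $H\ge2$ and $r\ge1$ let
$$Y_0(H)=H\log H+\log g,\qquad Y_r(H)=Y_0(H)\Big(2+\frac Hr\Big)^r,\qquad \ell(H)=\min\Big\{k,\Big\lfloor \frac H\kappa\Big\rfloor\Big\}.$$
The quantity $Y_r(H)$ increases with $r$ and with $H$, and
$$2^r(1+H/2)\le(2+H/r)^r\le2^re^{H/2}.\tag{1}$$

**Definition 1.2.** An integer $H\ge2$ is *sufficient* if, with $\ell=\ell(H)$, at least one of the following holds:

- (a) $H\log H\ge\log m$;
- (b) $\ell\ge1$ and $Y_\ell(H)\ge\log m$;
- (c) $\ell\ge1$ and $Y_{\ell-1}(H)\ge\log\Delta$.

Let $H^*$ be the least sufficient integer.

**Theorem 1.3.** *For all $m\ge2$, $\Delta\in[1,\infty]$, $k\in\{0,1,\dots,\infty\}$ and $\kappa>0$,*
$$H^*/1000\ \le\ \rho^{\rm shift}\ \le\ \rho^{\rm delay}\ \le\ 25H^*.$$
*The lower bound also holds for randomized policies. The upper bound is attained by a deterministic policy that belongs to both classes.*

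To interpret the formula, measure time in units of $\mathrm{OPT}$, and measure progress by $\log(1/\lambda)$, where $\lambda$ is the expected length of a queue. Running the initial assignment for time $H$ gives progress about $H\log H$. Handing out the remaining work in $g$ batches per machine adds $\log g$. Each later phase, in which queues run for $u$ time units, multiplies the progress by about $u+2$. The schedule ends when the progress reaches $\log m$. It can also end one reassignment after the progress reaches $\log\Delta$, since by then the jobs can be handed out individually.

**Corollary 1.4.** *Let $\rho$ be either ratio, and let $m$ be large. In (ii) and (iii), assume $\Delta\ge4$.*

- *(i) If $k=0$, then $\rho=\Theta(\log m/\log\log m)$ for every $\Delta\ge1$.*
- *(ii) If $\kappa$ and $k\ge1$ are constants, then*
$$\rho=\Theta\left(\min\left\{\left(\tfrac{\log m}{\log\log m}\right)^{1/(k+1)},\left(\tfrac{\log \Delta}{\log\log \Delta}\right)^{1/k}\right\}\right).$$
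- *(iii) If $\kappa$ is constant and $k=\infty$, then $\rho=\Theta(\log\log\min\{m,\Delta\})$.*
- *(iv) If $\kappa$ is constant and $\Delta=\infty$, then $\rho=O(\log\log m)$ if and only if $k=\Omega(\log\log m)$.*
- *(v) If $\Delta=\infty$, $k\ge1$ and $\kappa\le1/\log\log m$, then $\rho=O(1)$ if and only if $2^k\log(1/\kappa)=\Omega(\log m)$.*
- *(vi) If $k=\Delta=\infty$ and $2\le\kappa\le\log m$, then*
$$\rho=\Theta\left(\min\left\{\tfrac{\log m}{\log\log m},\ \tfrac{\kappa\log\log m}{\log\kappa}\right\}\right).$$

By (iv), the guarantee of [14] cannot be kept with asymptotically fewer moves per job. By (iii), the $m$ in that guarantee can be replaced by $\min\{m,\Delta\}$, and this is best possible. By (i) and (ii), bounded variability does not help fixed assignments asymptotically, but it makes one move per job enough for a constant ratio.

Item (v) gives the number of moves needed in the regime left open in [14]. At $\kappa=1/\log\log m$, the ratio is constant exactly when
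$$k\ge\log\log m-\log\log\log\log m-O(1).$$

**Organization.** Section 2 presents the policy and Section 3 the matching lower bound. Section 4 lists open questions. The appendices contain the probabilistic tools and the calculations for Corollary 1.4.

## 2 Upper Bound

**Theorem 2.1.** *If $H$ is sufficient, then every instance of variability at most $\Delta$ admits a deterministic policy with limit $k$ and expected makespan at most $25H\cdot\mathrm{OPT}$. It is both a $\delta$-delay and a $\delta$-shift policy for $\delta=\kappa\cdot\mathrm{OPT}$.*

The policy uses the distributions only through the means, $\Delta$ and $\mathrm{OPT}$. It builds on the observation in [14] that rebalancing squares the fraction of remaining work. We order each queue by *increasing* mean, so that a job with a small mean waits only for jobs with small variance. We also end a phase only when its target has been met, so that it suffices to bound expected phase lengths.

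We first fix the parameters and define the policy. We then bound its makespan in each realization, and finally take expectations.

Scale time so that $\mathrm{OPT}=1/2$ and $\delta=\kappa/2$. Then $\sum_j\mu_j\le m/2$ and $\mathbb E\max_jP_j\le1/2$. As in [8], we separate truncated processing times from their excess:
$$X_j=\min\{P_j,1\},\qquad Z=\sum_j(P_j-1)_+.$$
Lemma A.1 gives $\mathbb EZ\le1$.

To form the *$\lambda$-batches* of a set of jobs, go through the jobs in nondecreasing order of $\mu_j$, and close the current batch as soon as its total mean exceeds $\lambda$. If the set has total mean at most $G\lambda$ for a positive integer $G$, then at most $G-1$ batches are closed. Hence there are at most $G$ batches in all.

The *offset* $S_j$ of a job is the sum of $X_i$ over the jobs $i$ that precede it in its batch. These jobs have total mean at most $\lambda$, and each has $\mu_i\le\mu_j$. Truncation does not increase variance. Hence
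$$\mathbb ES_j\le\lambda,\qquad\text{and}\qquad \operatorname{Var}(S_j)\le\Delta\lambda\mu_j\quad\text{if }\Delta<\infty.\tag{2}$$

If (a) holds, assign the at most $m$ many $1$-batches of $\mathcal J$ to distinct machines and never reassign. Then $C_{\max}\le\max_jS_j+Z+\max_jP_j$. Applying Lemma A.2(i) to the last job of each batch gives
$$\mathbb E\max_jS_j\le2H+\frac m{(2H+1)!}\le2H+1,$$
because $m\le H^H$. This proves the theorem in case (a).

From now on, assume that (b) or (c) holds, and fix one of them. Write $\ell=\ell(H)$. Put $h=\ell$ in case (b) and $h=\ell-1$ in case (c). If $h\ge1$, choose nonnegative integers $u_1,\dots,u_h$ with
$$\sum_r u_r\le2H,\qquad \prod_r(u_r+2)\ge(2+H/h)^h.$$
For $h\le H$, take $u_r=\lceil H/h\rceil$. For $h>H$, set $H$ of the numbers to $2$ and the others to $0$. The product is then $2^{h+H}$, which is enough by (1).

Define
$$z_1=Y_0(H),\qquad z_{r+1}=(u_r+2)z_r,\qquad \lambda_0=1,\qquad\lambda_r=2^{-z_r-r-1}\quad(1\le r\le h+1).$$
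Since $z_{h+1}\ge Y_h(H)$,
$$\lambda_{h+1}\le1/m\ \text{ in case (b)},\qquad\lambda_{h+1}\le1/\Delta\ \text{ in case (c)}.\tag{3}$$
Finally, let $g_1=g$, and let $g_r=1$ for $r\ne1$.

**Definition 2.2 (the policy).** The policy runs phases $0,\dots,\ell$. Let $\mathcal J_r$ be the set of unstarted jobs when phase $r$ begins. For $r\le h$, the batches of phase $r$ are the $\lambda_r$-batches of $\mathcal J_r$. In phase $h+1$, which exists only in case (c), each job is its own batch.

A set of jobs is *admissible* for phase $r$ under the following conditions.

- For $r<h$, its total mean is at most $g_{r+1}m\lambda_{r+1}$.
- For $r=h$ in case (c), it contains at most $g_{h+1}m$ jobs.
- For $r=\ell$, it is empty.

The batches of phase $0$ go to distinct machines as the initial assignment. We regard them as dispatched at time $0$, and they start immediately.

When a later phase begins, the old queues are put on hold and running jobs continue. A machine is *free* if it runs no job and has finished every batch dispatched to it in the current phase. At the beginning of the phase and at each subsequent multiple of $\delta$, every free machine receives one undispatched batch, as long as any remain. The machine waits for time $\delta$ and then processes that batch in order, without idling.

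A phase ends at the first multiple of $\delta$, strictly after its last dispatch, at which the set of unstarted jobs is admissible. If this set is empty, the remaining phases are skipped.

Each job is reassigned at most once in each phase $r\ge1$, hence at most $\ell\le k$ times. All reassignments happen at multiples of $\delta$ and respect the delay. The stopping rules ensure, in every realization, that
$$\sum_{j\in\mathcal J_r}\mu_j\le g_rm\lambda_r\qquad(r\le h),\tag{4}$$
and that every phase $r$ has at most $g_rm$ batches.

Let $\theta_r$ be the least $\theta\ge0$ for which $\{j\in\mathcal J_r:S_j>\theta\}$ is admissible, with offsets taken in the batches of phase $r$. For a skipped phase, put $\theta_r=0$.

**Lemma 2.3.** *In every realization,*
$$C_{\max}\le\frac1m\sum_jP_j+\max_jP_j+Z+1+7\ell\delta+\sum_{r=0}^\ell\theta_r.$$

*Proof.* Let phase $r$ begin at $s_r$, make its last dispatch at $d_r$, and end at $s_{r+1}$. We have $d_0=s_0=0$.

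For $r\ge1$, we bound $d_r-s_r$ by charging idle time, as in the analysis of list scheduling. Divide $[s_r,d_r)$ into slots of length $\delta$, and consider a machine that is not busy throughout a slot. If it is free at the beginning of the slot, it receives a batch at that moment. Otherwise, during the slot it finishes either a batch or a job left running from an earlier phase. So there are at most $2g_rm+m$ such pairs of a machine and a slot. Summing over the phases gives
$$\sum_r(d_r-s_r)\le\frac1m\sum_jP_j+\delta\sum_{r=1}^\ell(2g_r+1)\le\frac1m\sum_jP_j+1+3\ell\delta.$$
The last step uses $2\delta(g-1)\le1$.

Let $Z_r$ be the contribution to $Z$ of the jobs started in phase $r$. We claim that
$$s_{r+1}\le d_r+2\delta+\theta_r+Z_r.$$
Otherwise, the phase did not end at the multiple $t=s_{r+1}-\delta$ of $\delta$, although $t>d_r+\delta+\theta_r+Z_r$. Every batch has begun by time $d_r+\delta$. Suppose a job with $S_j\le\theta_r$ is unstarted at $t$. Then its machine has spent all of $[d_r+\delta,t)$ on predecessors of $j$ that were started in this phase. Their total length is at most $\theta_r+Z_r$, so this is impossible. Hence all jobs unstarted at $t$ have $S_j>\theta_r$. Subsets of admissible sets are admissible, so the phase would have ended by $t$, a contradiction.

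All jobs have started when the last phase ends. The lemma follows from $\sum_rZ_r\le Z$ and $2(\ell+1)\le4\ell$. ∎

**Lemma 2.4.** $\sum_{r=0}^\ell\mathbb E\theta_r\le4H+7$.

We first show how this implies the theorem.

*Proof of Theorem 2.1.* We have $\ell\delta\le H/2$. By Lemmas 2.3 and 2.4,
$$\mathbb EC_{\max}\le\tfrac12+\tfrac12+1+1+\tfrac72H+4H+7\le\tfrac{25}2H=25H\cdot\mathrm{OPT}.\qquad∎$$

*Proof of Lemma 2.4.* For $0\le r\le h$ define $a_r$ by $a_0=2H$, $a_1=u_1+1$, and $a_r=u_r$ for $r\ge2$. Then $\sum_ra_r\le4H+1$. We claim that
$$g_r\frac{\lambda_r^{a_r+2}}{(a_r+1)!}\le2^{-r}g_{r+1}\lambda_{r+1}\qquad(0\le r\le h).\tag{5}$$
For $r=0$, this says $(2H+1)!\ge4H^H$, which is true. For $r\ge1$, we use $g\lambda_1\le1$ to obtain
$$g_r\lambda_r^{a_r+2}\le\lambda_r^{u_r+2}\le2^{-z_{r+1}-2(r+1)}=2^{-r}\lambda_{r+1}.$$

Condition on the history at the beginning of phase $r$. The batches are then fixed. The jobs of $\mathcal J_r$ are still independent and have their original distributions, so (2) applies.

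Suppose admissibility means having total weight at most $W>0$, for weights $w_j\ge0$. If $\theta_r>0$, minimality implies that the jobs with $S_j\ge\theta_r$ have weight greater than $W$. Thus, for every $a\ge0$,
$$\theta_r\le a+\frac1W\sum_{j\in\mathcal J_r}w_j(S_j-a)_+.\tag{6}$$

*Phases $r<h$.* Use (6) with $w_j=\mu_j$ and $a=a_r$. Lemma A.2(i), (4) and (5) give
$$\mathbb E\theta_r\le a_r+\frac{g_rm\lambda_r}{g_{r+1}m\lambda_{r+1}}\cdot\frac{\lambda_r^{a_r+1}}{(a_r+1)!}\le a_r+2^{-r}.$$

*Phase $h$ in case (b).* Here $\theta_h$ is the largest offset, and $g_{h+1}=1$. Apply Lemma A.2(i) with $a=a_h+1$ to the last job of each batch. By (5) and (3),
$$\mathbb E\theta_h\le a_h+1+g_hm\frac{\lambda_h^{a_h+2}}{(a_h+2)!}\le a_h+1+m\lambda_{h+1}\le a_h+2.$$

*Phase $h$ in case (c).* Use (6) with $w_j=1$ and $a=a_h+3$. By Lemma A.2(ii) and (2)–(5),
$$\mathbb E\theta_h\le a_h+3+\frac1{g_{h+1}m}\sum_{j\in\mathcal J_h}\Delta\mu_j\frac{\lambda_h^{a_h+1}}{(a_h+1)!}\le a_h+3+\Delta\lambda_{h+1}\le a_h+4.$$
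In phase $h+1$ all offsets vanish, so $\theta_{h+1}=0$.

In either case the sum is at most $(4H+1)+2+4$. ∎

## 3 Lower Bound

In this section, fix an integer $H\ge2$ such that $64H$ is not sufficient. Set
$$D=\lfloor\min\{\Delta,m\}\rfloor,\qquad N=4HD,\qquad p=\frac1{16H^2D}.$$
The instance $I_H$ has $Nm$ independent jobs with
$$P_j=\frac1N+B_j,\qquad B_j\sim\operatorname{Bernoulli}(p).$$
A job is *long* if $B_j=1$. This modifies the Bernoulli instances of [6, 14] by a deterministic part, which keeps the variability at most $pN^2=D\le\Delta$. The average load and list scheduling give
$$1\le\mathrm{OPT}\le(1+Np)+(1+1/N)\le5/2.$$
In particular, $\delta=\kappa\cdot\mathrm{OPT}\ge\kappa$.

**Theorem 3.1.** *On $I_H$, every $\delta$-shift policy with limit $k$ has makespan at least $H-1$ with probability at least $1/2$.*

A policy with limit $k$ need not work in rounds or balance its queues, and it may save the moves of some jobs for later. We therefore follow a shrinking set of jobs, chosen in response to the policy. While the policy leaves these jobs in place, some of them stay behind long jobs. Once it moves enough of them at the same time, we continue with the moved jobs, each of which has used one more reassignment.

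By conditioning on its random bits, we may assume that the policy is deterministic. The *state at time $\sigma$* is taken after the reassignments and before the starts at $\sigma$. All processing times are positive, so this state depends only on jobs started before $\sigma$.

A *bundle* is a set of unstarted jobs assigned to one machine. Several bundles may share a machine.

**Observation 3.2.** *For every positive integer $q$, any set of at least $2mq$ unstarted jobs contains $m$ disjoint bundles of size $q$.*

Indeed, cutting the jobs on each machine into groups of size $q$ leaves fewer than $mq$ jobs over.

The proof rests on two lemmas. The first describes one unit of time. We say that a bundle at time $\sigma$ *loses* a job if that job is started in $[\sigma,\sigma+1)$ or reassigned in $(\sigma,\sigma+1]$.

**Lemma 3.3.** *Let $\sigma$ be a stopping time, and condition on the history up to $\sigma$, including the lengths of all jobs started before $\sigma$. Let $0<x\le1/8$, $b=\lceil8x/p\rceil$ and $M>0$, and fix at least $M$ disjoint bundles at time $\sigma$. With probability at least $1-e^{-Mx/2}$, one of the following occurs.*

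- *(A) At some single time in $(\sigma,\sigma+1]$, at least $Mxb/g$ jobs of these bundles are reassigned.*
- *(B) At least $Mx$ of the bundles lose at most $2b$ jobs each.*

The second lemma shows that the set we follow stays large. For nonnegative integers $t_0,t_1,\dots$, define
$$x_0=\frac1{128H^2},\qquad x_{r+1}=\frac{x_r^{t_r+2}}{5Hg},\qquad b_r=\Big\lceil\frac{8x_r}p\Big\rceil.\tag{7}$$
Note that $b_0=D$ and that $x_r\le1/8$ for all $r$.

**Lemma 3.4.** *Suppose $r\le\ell(64H)$ and $t_0+\dots+t_r\le H-2$. Then*

1. $x_r^{t_r+1}\ge m^{-1/2}$;
2. $x_r\ge p$, *provided that* $r\ge1$;
3. $r\le\log\log m$.

*Proof of Theorem 3.1.* We divide the execution into *stages* $r=0,1,\dots$, beginning at times $0=s_0<s_1<\cdots$. Each stage consists of *windows* $t=0,1,\dots$. Window $t$ of stage $r$ begins at $\sigma=s_r+t$ and lasts one time unit, unless the stage ends earlier. We open a window only if $\sigma<H-1$, and we maintain the following invariant.

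> At the beginning of window $t$ of stage $r$ there are at least $mx_r^t$ disjoint bundles. Each contains at least $2(H-t)b_r$ jobs, and all these jobs have been reassigned at least $r$ times.

Initially there are $4Hb_0m$ jobs, so the invariant holds for $r=t=0$ by Observation 3.2.

In each window, apply Lemma 3.3 with $x=x_r$ and $M=mx_r^t$.

- If (A) occurs, the stage ends at the first such time. Call this time $s_{r+1}$, and set $t_r=t$.
- Otherwise, if (B) occurs, keep the bundles given by (B) and delete their lost jobs. The invariant then holds for $t+1$.
- If neither occurs, the construction *fails*.

The times $s_r$ are distinct multiples of $\delta$, and $s_{i+1}>s_i+t_i$. So whenever we are about to open window $t$ of stage $r$,
$$r\kappa\le s_r<H,\qquad t_0+\dots+t_{r-1}+t\le H-2.$$
Moreover, some job has been reassigned $r$ times, so $r\le k$. Hence $r\le\ell(64H)$, and Lemma 3.4 applies with $t$ in place of $t_r$.

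We must restore the invariant when a new stage begins at $s_{r+1}<H-1$. The jobs just moved are unstarted and have been reassigned at least $r+1$ times. By Lemma 3.4(2) we have $x_{r+1}\ge p$, and thus $b_{r+1}\le9x_{r+1}/p$. The number of moved jobs is at least
$$\frac{mx_r^{t_r+1}b_r}g\ge\frac{8mx_r^{t_r+2}}{pg}=\frac{40Hmx_{r+1}}p\ge4Hmb_{r+1}.$$
Observation 3.2 supplies the required $m$ bundles of size $2Hb_{r+1}$.

By Lemma 3.4(1), each window fails with conditional probability at most $e^{-\sqrt m/2}$. Every window either lasts a full time unit or ends a stage. By Lemma 3.4(3), there are therefore at most $H+\log\log m$ windows. Since condition (a) fails for $64H$, we have $\log m>64H\ge128$. The total failure probability is thus at most
$$2\log m\cdot e^{-\sqrt m/2}\le1/2.$$

If the construction does not fail, it stops at a time at least $H-1$. If the last window ended by (A), the moved jobs are still unstarted at that time. If it ended by (B), the remaining bundles are nonempty because $t+1\le H-1$. In both cases $C_{\max}\ge H-1$. ∎

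We now prove the two lemmas.

*Proof of Lemma 3.3.* Under the conditioning, the unstarted jobs are independent and identically distributed. Give each bundle its own independent sequence of $\operatorname{Bernoulli}(p)$ variables. Whenever one of its jobs is started in $[\sigma,\sigma+1)$ without having been reassigned after $\sigma$, use the next entry of this sequence as $B_j$. Use fresh independent variables for all other jobs. The policy selects a job before learning its length, so this generates the correct distribution of executions.

Call a bundle *blocked* if one of the first $b$ entries of its sequence equals $1$. These events are independent, and each has probability
$$1-(1-p)^b\ge1-e^{-8x}\ge4x.$$
By the Chernoff bound, at least $2Mx$ bundles are blocked, except with probability at most $e^{-Mx/2}$.

A long job started in $[\sigma,\sigma+1)$ occupies its machine beyond $\sigma+1$. Therefore at most $b$ jobs of a blocked bundle are started in this interval without first being reassigned.

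Since $\delta\ge\kappa$, the interval $(\sigma,\sigma+1]$ contains at most $g$ multiples of $\delta$. If (A) does not occur, fewer than $Mxb$ jobs of the bundles are reassigned in this interval. Then fewer than $Mx$ bundles have $b$ or more jobs reassigned. At least $Mx$ blocked bundles remain, and each of them loses at most $2b$ jobs. ∎

*Proof of Lemma 3.4.* Write $L=\ell(64H)$, $y_i=\log(1/x_i)$ and $c=\log(5Hg)$. Since $H\ge2$,
$$y_0\le9\log H,\qquad c\le2H\log H+\log g.$$
For $r=0$, the failure of (a) for $64H$ gives $(t_0+1)y_0\le9H\log H\le\frac12\log m$. This proves the lemma in that case.

Now let $r\ge1$. Then $L\ge1$, and the failure of (b) and (c) gives
$$Y_L(64H)<\log m,\qquad Y_{L-1}(64H)<\log\min\{\Delta,m\}.\tag{8}$$
For every integer $i\ge1$, Bernoulli's inequality yields
$$\frac{Y_i(64H)}{Y_i(H)}\ge\Big(1+\frac{63H}{2i+H}\Big)^i\ge1+\frac{63iH}{2i+H}\ge32.\tag{9}$$

By (7), $y_{i+1}=(t_i+2)y_i+c$. In particular,
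$$y_1\le11H\log H+\log g,\qquad y_1+c\le13Y_0(H),\qquad y_{i+1}+c\le(t_i+2)(y_i+c).$$
For $1\le i\le r$, the inequality of arithmetic and geometric means now gives
$$y_{i+1}\le13Y_0(H)\prod_{n=1}^i(t_n+2)\le13Y_i(H)\le\tfrac12Y_i(64H),\tag{10}$$
where the last step is (9).

By (10) and (8), $(t_r+1)y_r\le y_{r+1}\le\frac12\log m$. This is the first assertion.

Next, $y_r\le Y_{r-1}(64H)$. For $r=1$ this follows from the bound on $y_1$, and for $r\ge2$ from (10). By (8), $x_r\ge1/\min\{\Delta,m\}\ge p$.

Finally, $2^r\le Y_r(64H)<\log m$, which is the third assertion. ∎

It remains to transfer the bound to delay policies and combine it with Section 2.

*Proof of Theorem 1.3.* Given a $\delta$-delay policy, postpone all its reassignments from each interval $[(i-1)\delta,i\delta)$ to time $i\delta$. None of the affected jobs could start before $i\delta$. We obtain a $\delta$-shift policy with the same schedule and no more reassignments per job. Thus $\rho^{\rm shift}\le\rho^{\rm delay}$, and Theorem 2.1 gives $\rho^{\rm delay}\le25H^*$.

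If $H^*\le128$, the lower bound follows from $\rho^{\rm shift}\ge1$. Otherwise, put $H=\lfloor(H^*-1)/64\rfloor\ge2$. Then $64H$ is not sufficient, and $H^*\le64(H+1)\le96H$. Theorem 3.1 and $\mathrm{OPT}\le5/2$ give
$$\rho^{\rm shift}\ge\frac{H-1}5\ge\frac H{10}\ge\frac{H^*}{960}.\qquad∎$$

## 4 Conclusion

For independent jobs on identical machines, we determined the price of restricted adaptivity, up to absolute constants, in terms of the number of machines, the delay, the number of moves per job and the variability. For delays of order $\mathrm{OPT}$ and arbitrary distributions, the guarantee of [14] requires $\Omega(\log\log m)$ moves of some job. For bounded variability, one move per job already gives a constant ratio at such delays.

Our policy uses $\Delta$ and $\mathrm{OPT}$ to set its thresholds, whereas the policy of [14] needs only the means. We do not know whether the whole trade-off can be attained from the means alone. It would also be interesting to find the leading constants, and to replace the limit per job by a bound on the expected total number of moves.

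## References

[1] M. Adler, S. Chakrabarti, M. Mitzenmacher, L. Rasmussen. Parallel randomized load balancing. *Random Structures & Algorithms* 13(2):159–188, 1998.

[2] D. Alemán Espinosa, N. Garg, S. Ibrahimpur, N. Olver, C. Swamy. Stochastic load balancing with machine reservations. arXiv:2607.25183, 2026.

[3] H. Bast. On scheduling parallel tasks at twilight. *Theory of Computing Systems* 33:489–563, 2000.

[4] F. Eberle, A. Gupta, N. Megow, B. Moseley, R. Zhou. Configuration balancing for stochastic requests. *Mathematical Programming*, 2025.

[5] R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal* 45(9):1563–1581, 1966.

[6] A. Gupta, A. Kumar, V. Nagarajan, X. Shen. Stochastic load balancing on unrelated machines. *Mathematics of Operations Research* 46(1):115–133, 2021.

[7] J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Mathematica* 52:159–186, 1974.

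[8] J. Kleinberg, Y. Rabani, É. Tardos. Allocating bandwidth for bursty connections. *SIAM Journal on Computing* 30(1):191–217, 2000.

[9] C. P. Kruskal, A. Weiss. Allocating independent subtasks on parallel processors. *IEEE Transactions on Software Engineering* 11(10):1001–1016, 1985.

[10] C. Lenzen, R. Wattenhofer. Tight bounds for parallel randomized load balancing. arXiv:1102.5425, 2011.

[11] M. Mitzenmacher, E. Upfal. *Probability and Computing*. Cambridge University Press, 2017.

[12] R. H. Möhring, F. J. Radermacher, G. Weiss. Stochastic scheduling problems I: General strategies. *Zeitschrift für Operations Research* 28(7):193–260, 1984.

[13] R. H. Möhring, A. S. Schulz, M. Uetz. Approximation in stochastic scheduling: The power of LP-based priority policies. *Journal of the ACM* 46(6):924–942, 1999.

[14] G. Sagnol, D. Schmidt genannt Waldschmidt. Restricted adaptivity in stochastic scheduling. *ESA 2021*, LIPIcs 204, 79:1–79:14. arXiv:2106.15393.

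[15] M. Skutella, M. Sviridenko, M. Uetz. Unrelated machine scheduling with stochastic processing times. *Mathematics of Operations Research* 41(3):851–864, 2016.

## A Tools from probability theory

We use the Chernoff bound in the following form [11, Theorem 4.5]. If $B$ is a sum of independent Bernoulli variables, then $\mathbb P(B\le\mathbb EB/2)\le e^{-\mathbb EB/8}$.

The next lemma is the usual treatment of exceptional job sizes; compare [8].

**Lemma A.1.** *If $P_1,\dots,P_n\ge0$ are independent and $\mathbb E\max_jP_j\le1/2$, then $\sum_j\mathbb E(P_j-1)_+\le1$.*

*Proof.* Let $E_j$ be the event that $P_i\le1$ for all $i\ne j$. It is independent of $P_j$, and $\mathbb P(E_j)\ge1/2$ by Markov's inequality. At most one of the variables $(P_j-1)_+\mathbf 1_{E_j}$ is nonzero. Hence
$$\tfrac12\sum_j\mathbb E(P_j-1)_+\le\mathbb E\sum_j(P_j-1)_+\mathbf 1_{E_j}\le\mathbb E\max_jP_j\le\tfrac12.\qquad∎$$

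**Lemma A.2.** *Let $S=X_1+\dots+X_n$ with independent $X_i\in[0,1]$, and suppose $\mathbb ES\le\lambda\le1$. For every integer $a\ge0$,*
$$\text{(i)}\quad\mathbb E(S-a)_+\le\frac{\lambda^{a+1}}{(a+1)!},\qquad\qquad\text{(ii)}\quad\mathbb E(S-a-3)_+\le\operatorname{Var}(S)\,\frac{\lambda^{a+1}}{(a+1)!}.$$

*Proof.* (i) Round each $X_i$ independently to $1$ with probability $X_i$, and to $0$ otherwise. Let $B$ be the sum of the rounded values. It is a sum of independent Bernoulli variables with means $\mathbb EX_i$. By Jensen's inequality,
$$\mathbb E(S-a)_+\le\mathbb E(B-a)_+\le\mathbb E\binom B{a+1}=\sum_{|I|=a+1}\prod_{i\in I}\mathbb EX_i\le\frac{\lambda^{a+1}}{(a+1)!}.$$

(ii) We split the sum at a first passage time, as in Hoffmann-Jørgensen's inequality [7]. If $S>2$, let $\nu$ be the first index at which the partial sum exceeds $2$. Otherwise, let $\nu=\infty$. When $\nu$ is finite, the partial sum at $\nu$ is at most $3$. The event $\{\nu=i\}$ is independent of $X_{i+1},\dots,X_n$. Therefore
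$$\mathbb E(S-a-3)_+\le\sum_{i=1}^n\mathbb P(\nu=i)\,\mathbb E(X_{i+1}+\dots+X_n-a)_+\le\mathbb P(S>2)\,\mathbb E(S-a)_+.$$
Since $\mathbb ES\le1$, Chebyshev's inequality gives $\mathbb P(S>2)\le\operatorname{Var}(S)$. Now apply (i). ∎

## B Proof of Corollary 1.4

By Theorem 1.3, it suffices to estimate $H^*$. Write $\ell=\ell(H)$.

(i) Only condition (a) is available, and its least solution is $\Theta(\log m/\log\log m)$.

(ii) We always have $\ell\le k$, with equality once $H$ is at least the constant $k\kappa$. For $0\le r\le k$, we have $Y_r(H)=\Theta(H^{r+1}\log H)$. Solving (b) and (c) gives the two terms. Condition (a) does not give a smaller order.

(iii) By (1), $\log Y_\ell(H)=O(H)$. Each of (a)–(c) implies $Y_\ell(H)\ge\log\min\{m,\Delta\}$, which gives the lower bound. For $H\ge\kappa$ we have $\log Y_{\ell-1}(H)\ge\ell=\Omega(H)$, which gives the upper bound.

(iv) Let $\Lambda=\log\log m$. If a sufficient $H$ is at most $C\Lambda$ for a constant $C$, then (a) fails for large $m$. So (b) holds, and
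$$\Lambda\le O(\log\Lambda)+k\log(2+C\Lambda/k).$$
Since $\varepsilon\log(2+C/\varepsilon)\to0$ as $\varepsilon\to0$, this forces $k=\Omega(\Lambda)$.

Conversely, let $k\ge\varepsilon\Lambda$ and $H=\lceil C\Lambda\rceil$. For a large enough constant $C$, we have $\ell\ge\varepsilon\Lambda$ and $Y_\ell(H)\ge(2+C/\varepsilon)^{\varepsilon\Lambda}\ge\log m$.

(v) Here $\log g=\Theta(\log(1/\kappa))$ and $\log g\ge1$. If a bounded $H$ is sufficient for large $m$, then (b) holds. By (1), $\log m=O(2^k\log g)$.

Conversely, suppose $2^k\log g=\Omega(\log m)$. Every $H\ge2$ has $\ell\ge\min\{k,\log\log m\}$. By (1),
$$Y_\ell(H)\ge(1+H/2)\min\{2^k\log g,\ \log m\}.$$
Thus a large enough constant $H$ satisfies (b).

(vi) Condition (b) requires $H\ge\kappa$. In that range $\kappa\le H/\ell<2\kappa$, so $\log Y_\ell(H)=\Theta(\ell\log\kappa)$. As $\kappa\le\log m$, the least solution of (b) is $\Theta(\kappa\log\log m/\log\kappa)$. Condition (a) gives the other term. ∎
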